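# ON FLOW SCHEMES THAT ADMIT ADDITIVE APPROXIMATION OF THE MAXIMUM INTEGER MULTIFLOW IN INTRINSICALLY EVEN NETWORKS

Claude

*Autonomous unpublished manuscript*

Assuming P ≠ NP, we find all flow schemes without isolated vertices that have the following property. For each fixed $\varepsilon>0$, a polynomial algorithm constructs, in any intrinsically even undirected network, an integer multiflow whose value falls short of the integer optimum by at most $\varepsilon$ times the total capacity. These are exactly the schemes that satisfy Karzanov's condition on triples of anticliques.

**1.** Let $G=(V,E)$ be an undirected graph with capacities $c\colon E\to\mathbf Z_+$. Let $H=(T,U)$, $T\subseteq V$, be a graph without loops or isolated vertices, called the *flow scheme*. A *multiflow* assigns nonnegative weights to chains of $G$ whose ends are adjacent in $H$, so that the total weight passing through each edge $e$ is at most $c(e)$. Its *value* is the sum of the weights. Denote by $v$ the largest value of a multiflow, and by $v_{\mathbf Z}$ the largest value of an integer multiflow. The network is *intrinsically even* (inner Eulerian) if the capacities at each vertex of $V-T$ have an even sum. An *anticlique* is an inclusion-maximal independent set of $H$.

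Karzanov [1] considered schemes whose anticliques can be divided into two families, each consisting of disjoint sets. He proved that for these schemes $v_{\mathbf Z}=v$ in intrinsically even networks, and he gave a polynomial algorithm; see also [2]. Extensions of this theorem are limited by the following condition from [3]:

(P) *$A\cap B=B\cap C=C\cap A$ for any three distinct, pairwise intersecting anticliques.*

If (P) fails, then the denominators needed for optimal multiflows are unbounded [3], and the integer problem is NP-hard even in intrinsically even networks (Ilani and Barsky; see [4]). If (P) holds, then Hirai [5] showed that such networks have an optimal multiflow with weights in $\frac1{12}\mathbf Z$. For the integer problem under (P) there are results on particular schemes, such as [6]. Vanetik [7] proved that it always has an optimal solution in common with an auxiliary "weak" problem.

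Under (P) the fractional optimum need not be close to the integer one. Let $H$ consist of two triangles $s_1s_2s_3$ and $t_1t_2t_3$. Take $k$ disjoint triangles with unit capacities, and join the $i$th vertex of each to $s_i$ and $t_i$ by unit edges. Then $c(E)=9k$ and $v=3k$. By parity, each triangle has a terminal edge that is not an end edge of any chain of a given integer multiflow. Hence $v_{\mathbf Z}\le 5k/2$.

We show that (P) is exactly the condition under which $v_{\mathbf Z}$ can nevertheless be approximated to within an arbitrarily small fraction of $c(E)$.

THEOREM 1. *Suppose that $H$ satisfies (P) and $\varepsilon>0$. There is an algorithm, polynomial for fixed $H$ and $\varepsilon$, that finds in any intrinsically even network an integer multiflow of value at least $v_{\mathbf Z}-\varepsilon c(E)$.*

THEOREM 2. *There is an $\varepsilon>0$ such that, for each $H$ violating (P), it is NP-hard to distinguish intrinsically even networks with $v_{\mathbf Z}=\frac13c(E)$ from those with $v_{\mathbf Z}\le(\frac13-\varepsilon)c(E)$.*

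The error in Theorem 1 is additive. The theorem gives a polynomial approximation scheme in the usual sense on networks with $v_{\mathbf Z}\ge\alpha c(E)$, for any fixed $\alpha>0$. We do not obtain a relative error bound for all networks. The proof uses a limiting argument and gives no explicit degree for the polynomial.

The main step is a local optimality theorem (Theorem 3), proved in §§3–5. The switchings in §3 go back to the augmenting sequences of Karzanov and Lomonosov; see [4], [7]. The exchanges in §5 were suggested by the analysis of local search for matroid matching by Lee, Sviridenko, and Vondrák [8]. Their algorithm requires an exact rank oracle, which we do not have. Lemma 6 is used in its place.

**2. Routings.** A *geometry* is a set of *points* with a reflexive symmetric relation $\sim$ such that

$(*)$ if $x\ne y$ and $x\sim y$, then any two points of the *line* $\ell(x,y)=\{z: z\sim x,\ z\sim y\}$ are related.

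Any two distinct points of a line generate that same line. Hence a point outside a line is related to at most one of its points.

Identify terminals that have the same neighbors in $H$, and write $x\sim y$ if $x$ and $y$ are not adjacent.

1\) *This relation satisfies $(*)$ if and only if (P) holds.*

Assume $(*)$. Two distinct anticliques have at most one common point, since otherwise both equal the same line. Let $p,q,r$ be the points of $A\cap B$, $B\cap C$, $C\cap A$. If they are distinct, then $q\in\ell(p,r)=A$, so $q=p$, a contradiction. Thus two of them coincide, and then all three do.

If $(*)$ fails, there are points $u,u_1,x,y,w$ such that

$$u\sim u_1,\qquad u,u_1\sim x,y,\qquad x\not\sim y,\qquad w\sim u,\qquad w\not\sim u_1. \tag{1}$$

Here $w$ distinguishes the neighborhoods of $u$ and $u_1$. Anticliques containing $\{u,u_1,x\}$, $\{u,u_1,y\}$, and $\{u,w\}$ violate (P). ∎

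An *instance* is a multigraph whose vertices are *leaves* (of degree one), labeled by points of a geometry, and *inner* vertices of even degree. Its number of edges is denoted by $m$. A *routing* divides the half-edges at each inner vertex into pairs, called *passages*. It thereby decomposes the edges into closed trails and *open* trails, which join leaves. The union of any set of trails of a routing is again an instance. Any family of edge-disjoint open trails extends to a routing.

The *defect* $d(x,y)$ equals 2 if $x=y$, 1 if $x\neq y$ and $x\sim y$, and 0 otherwise. The defect $d(P)$ of an open trail is that of its end labels, and closed trails have defect 0. An open trail is *good* if its defect is 0, and *bad* otherwise. A trail of defect 1 whose end labels generate the line $\ell$ is an *$\ell$-trail*.

Let $S(\tau)$ be the number of bad trails of a routing $\tau$, and let $W(\tau)$ be the sum of the defects. Our problem is to minimize $S$. Minimizing $W$ is the weak problem of [7]. An *operation* on a set of trails replaces them by any routing of their union.

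THEOREM 3. *For any $\varepsilon>0$ and $L$ there is a number $s=s(\varepsilon,L)$ with the following property. If all trails of a routing $\tau$ have length at most $L$, and no operation on at most $s$ trails decreases $S+W$, then $S(\tau)\le\min S+\varepsilon m$.*

We shall use two simple devices.

2\) *Two given routings $\tau,\sigma$ can be transferred to an instance whose inner vertices all have degree four. The number of edges and the lengths of the trails of $\tau$ at most double. Every routing of the new instance, and every operation on $\tau$, projects back with the same pairs of ends.*

Indeed, the passages of $\tau$ and $\sigma$ at a vertex form alternating cycles. Consider one with passages $a_ib_i$ in $\tau$ and $a_{i+1}b_i$ in $\sigma$, where $i$ is taken modulo $j$. Introduce vertices $z_1,\dots,z_{j-1}$, and join $a_i$ to $b_i$ by a path through $z_{i-1},z_i$, omitting $z_0$ and $z_j$. Following these paths gives $\tau$. Changing paths at every $z_i$, while keeping the direction, gives $\sigma$.

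A *round* is a collection of operations on pairwise disjoint sets of trails.

3\) *Consider a cost that is additive over trails. Suppose that $r$ successive rounds consist of operations on at most $b$ trails each, that none of these operations increases the cost, and that one decreases it. Then some operation on at most $b^r$ trails of the initial routing decreases the cost.*

To see this, take the decreasing operation, the operations that produced its input trails, the operations that produced theirs, and so on. Perform only these.

**3. Switchings.** In this section all inner vertices have degree four and are called *nodes*. A *switching* replaces the pairing at a node by one of the other two. To *split* a node is to remove it and join its edges according to the current pairing.

LEMMA 1. *Let a node $z$ lie on a bad trail $P$.*

(a) *Some switching at $z$ does not increase $W$.*

(b) *If $d(P)=2$, neither switching increases $W$.*

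(c) *Let $P$ be an $\ell$-trail. Call $z$ loose if some switching at $z$ decreases $W$ or neither increases it. If $z$ is not loose, then its second passage belongs to a different trail $Q$, which is either an $\ell$-trail or a good trail with exactly one end $p$ in $\ell$. In the latter case some switching yields a good trail and an $\ell$-trail containing the part of $Q$ from $z$ to $p$.*

*Proof.* If the second passage belongs to $P$ or to a closed trail, no switching changes the pairs of ends. Otherwise let $P,Q$ have end labels $x,y$ and $p,q$. After the two switchings, their total defects are
$$a=d(x,p)+d(y,q),\qquad b=d(x,q)+d(y,p).$$
Part (b) follows from $d(x,p)+d(x,q)\le2+d(p,q)$.

Suppose that $d(P)=1$ and $z$ is not loose. Then $a+b\ge3+2d(p,q)$. The function $d(x,\cdot)+d(y,\cdot)$ is at most 3 on $\ell$ and at most 1 outside $\ell$. So we may assume that $p\in\ell$.

If $q\in\ell$, then $d(p,q)=1$. Since $x\ne y$ and $p\ne q$, one of $a,b$ equals 2.

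If $q\notin\ell$, then $d(p,q)=0$. We can name $x,y$ so that $x\not\sim q$ and $y\ne p$: take $x=p$ if $p\in\{x,y\}$, and otherwise use that $q$ is related to at most one of $x,y$. Pairing $x$ with $q$ and $y$ with $p$ gives the switching in (c). Part (a) has now been verified in all cases. ∎

Call the switching in (c) an *$\ell$-switching*. It preserves the number of $\ell'$-trails for every line $\ell'$, and it does not affect closed trails or trails of defect 2. A routing is *blocked* if no sequence of such switchings, for any lines, leads to a routing with a loose node. The empty sequence is included.

For a fixed line $\ell$, direct each good trail that has an end in $\ell$ toward that end. A trail is *inside* a set if all its vertices belong to the set.

LEMMA 2. *Let $\tau$ be blocked and have $w_\ell$ $\ell$-trails. Let $X_\ell$ be the set of vertices that lie on an $\ell$-trail in some routing obtained from $\tau$ by $\ell$-switchings. Then:*

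(i) *every trail of $\tau$ meeting $X_\ell$ is either an $\ell$-trail, or a directed trail that enters $X_\ell$ once and stays there until its end;*

(ii) *every routing has at least $w_\ell$ open trails inside $X_\ell$, and they are bad;*

(iii) *the sets $X_\ell$ are pairwise disjoint.*

*Proof.* (i) Let an edge $e$ have exactly one end $z$ in $X_\ell$. Then $e$ never lies on an $\ell$-trail, and $z$ is a node. Apply Lemma 1(c) to a routing in which $z$ lies on an $\ell$-trail. It shows that $e$ is directed into $X_\ell$ in that routing. An $\ell$-switching preserves the direction of any edge that lies on no $\ell$-trail before or after it. Hence $e$ is directed into $X_\ell$ in $\tau$ as well.

It remains to consider trails inside $X_\ell$. Such a trail cannot be closed or have defect 2, because it would remain unchanged and produce a loose node. All leaves in $X_\ell$ have labels in $\ell$, so it is an $\ell$-trail.

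(ii) By (i), the number of leaves in $X_\ell$ exceeds the number of edges in its cut by $2w_\ell$. Thus, in any routing, at least $2w_\ell$ of these leaves belong to trails inside $X_\ell$.

(iii) Suppose that $z\in X_\ell\cap X_{\ell'}$, where $\ell\ne\ell'$. Use $\ell'$-switchings to obtain a routing $\tau'$ in which $z$ lies on an $\ell'$-trail. This routing is blocked; let $X'$ be its set for the line $\ell$.

Let $\pi$ be obtained from $\tau$ by $\ell$-switchings. By (ii), $\pi$ has at least $w_\ell$ open trails inside $X'$. Their end labels lie in $\ell$. None has defect 2, since trails of defect 2 are the same in $\pi$ and $\tau'$ and avoid $X'$ by (i). They are therefore all the $\ell$-trails of $\pi$. Thus $X_\ell\subseteq X'$, and $z\in X'$ contradicts (i) for $\tau'$. ∎

LEMMA 3. *For each $\delta>0$ there is a number $k$ with the following property. If $W(\tau)\ge W(\sigma)+\delta m$, then some sequence of at most $k$ switchings applied to $\tau$ either decreases $W$ or increases the number of nodes where it agrees with $\sigma$. No switching in the sequence increases $W$. Each is made on a currently bad trail, at a node where $\tau$ and $\sigma$ originally differ.*

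*Proof.* Split all nodes where the routings agree. If a trail of defect 2 has a node, use Lemma 1(b). We may therefore assume that these trails are single edges, common to both routings.

Fix an integer $J>1/\delta$. For a set $Z$ of at most $2J+2$ nodes, let $\tau_Z$ be obtained by splitting all other nodes. Suppose that some $\tau_Z$ is not blocked. Then at most $3^{|Z|}$ switchings lead to a loose node, where we can decrease $W$ or adopt the pairing of $\sigma$. This proves the lemma with $k=3^{2J+2}+1$. So assume that all $\tau_Z$ are blocked.

Let $B_\ell^j$ be the set of vertices reachable from the $\ell$-trails of $\tau$ along at most $j$ edges directed for $\ell$. For $z\in B_\ell^J$, take $Z$ to contain the nodes of such a path. By Lemma 2(i), $z$ belongs to the set $X_\ell$ of $\tau_Z$. Hence every trail meeting $B_\ell^J$ is directed or is an $\ell$-trail, and all leaves in $B_\ell^J$ have labels in $\ell$. Taking two such paths and applying Lemma 2(iii) shows that the sets $B_\ell^J$ are disjoint.

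There are at most $m/2$ nodes, and each has at most two outgoing edges for a given line. An edge directed out of $B_\ell^j$ starts at distance exactly $j$ from the $\ell$-trails. Thus for some $j\le J$ the numbers $o_\ell$ of edges directed out of $B_\ell^j$ have sum at most $m/J$.

If $B_\ell^j$ has $n_\ell$ leaves, then its cut has $n_\ell-2w_\ell+2o_\ell$ edges. Consequently $\sigma$ has at least $w_\ell-o_\ell$ bad trails inside $B_\ell^j$. Adding the common trails of defect 2 gives $W(\sigma)\ge W(\tau)-m/J$, a contradiction. ∎

**4. The weak problem.** We now prove the analogue of Theorem 3 for $W$. The difficulty is that repeated switchings may create long trails, on which few disjoint operations are possible.

LEMMA 4. *For any $\varepsilon>0$ and $L$ there is a number $b$ with the following property. If the trails of $\tau$ have length at most $L$ and $W(\tau)\ge\min W+\varepsilon m$, then some operation on at most $b$ trails decreases $W$.*

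*Proof.* Let $\sigma$ minimize $W$. By 2), after adjusting $\varepsilon$ and $L$, we may assume that the inner degrees are four. Put $\delta=\varepsilon/15$ and $h=\lceil1/\delta\rceil$, and take $k$ from Lemma 3. Define
$$L_1=L,\qquad L_{i+1}=\lceil8kL_i/\delta\rceil,\qquad \Lambda^*=2kL_h.$$
We perform rounds of operations until one operation decreases $W$. Throughout, closed trails will have length at most $\Lambda^*$, and open trails at most $2\Lambda^*$. Every operation that does not decrease $W$ will preserve it and will decrease the integer
$$\Phi=\bigl(4(\Lambda^*)^2+1\bigr)\cdot\#\{\text{nodes differing from }\sigma\}+\sum_P|P|^2 .$$

At the start of a round, choose $i\le h$ so that at most $\delta m$ edges lie on trails with lengths in $(L_i,L_{i+1}]$. Call these trails *medium*, the shorter ones *short*, and the longer ones *long*. Put $\Lambda=2kL_i$.

Suppose that the operations already selected for the round use at most $\delta m$ edges. Forbid the nodes on their trails and on medium trails. Also forbid the first $2\Lambda$ and last $2\Lambda$ nodes of each long open trail. At most $3\delta m$ nodes are forbidden.

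Temporarily make $\sigma$ agree with the current routing at the forbidden nodes. This raises $W(\sigma)$ by at most $12\delta m$. Also temporarily label the ends of the long open trails by new points, each related only to itself. This does not raise $W(\sigma)$, and it lowers the current value of $W$ by at most $2\delta m$. Lemma 3 now gives a sequence of switchings that avoids the forbidden nodes.

Restore the labels and $\sigma$. Follow this sequence, stopping just before it first involves a long trail. The part performed uses only short trails, of total length at most $\Lambda$. It does not increase $W$, loses no agreement with $\sigma$, and raises $\sum|P|^2$ by at most $\Lambda^2$. If the whole sequence has been performed, then $W$ or $\Phi$ has decreased.

Otherwise a bad trail of length at most $\Lambda$ meets a long trail $Q$ at the next node of the sequence.

If $Q$ is closed, adopt the pairing of $\sigma$ there. This preserves $W$ and creates an open trail of length at most $2\Lambda^*$. The new agreement makes $\Phi$ decrease.

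If $Q$ is open, apply Lemma 1(a). The node divides $Q$ into parts of lengths $q_1,q_2>2\Lambda$. They are joined to parts of the bad trail of lengths $p_1,p_2\le\Lambda$, respectively. Both new trails are shorter than $Q$, and $\sum|P|^2$ falls by
$$2(q_1-p_2)(q_2-p_1)>2\Lambda^2.$$
Thus $\Phi$ again decreases.

Each operation uses at most $2k$ trails. We can therefore select at least $\delta m/(4k\Lambda^*)$ operations in each round. Since $\Phi/m$ is bounded in terms of $\varepsilon$ and $L$, an operation decreasing $W$ occurs within a bounded number of rounds. Now apply 3). ∎

**5. Proof of Theorem 3.** Give each leaf two *units*, a first and a second, called *partners*. For a set $X$ of units, reduce the defect of each open trail by the number of units of $X$ at its ends, but not below zero. Let $W_X$ be the sum of the reduced defects, and put $\nu(X)=\min W_X$.

The function $W_X$ is the function $W$ for another geometry. Label a leaf with one unit in $X$ by a new point related only to itself and to the old label. Label a leaf with two units in $X$ by a new point related only to itself. These additions preserve $(*)$.

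LEMMA 5. *The sets $X$ with $\nu(X)=0$ are the spanning sets of a matroid.*

*Proof.* Let $X\subset Y$, $\nu(X)>0$, and $W_Y(\sigma)=0$. We show that adding some unit of $Y-X$ to $X$ lowers $\nu$. A single unit lowers $\nu$ by at most one, so it will follow that all minimal spanning supersets of $X$ have size $|X|+\nu(X)$. This is the matroid axiom for spanning sets.

Work with the labels defining $W_X$. Apply 2) to $\sigma$ and an optimal routing. Then choose an optimal routing $\pi$ that agrees with $\sigma$ at as many nodes as possible, and split those nodes. By this choice, $\pi$ is blocked and its trails of defect 2 have no nodes.

We find a bad trail $R$ of $\sigma$, each of whose ends is an end of a bad trail in some optimal routing. If $\pi$ has a trail of defect 2, take that trail. Otherwise take a trail inside some $X_\ell$, using Lemma 2(ii). Since $W_Y(\sigma)=0$, one end of $R$ has a unit in $Y-X$. Adding this unit lowers $\nu$. ∎

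Let $n(X)$ be the number of leaves with at least one unit in $X$. Call $|X|+n(X)$ the *cost* of $X$. If $W_X(\pi)=0$, then on every trail of $\pi$ the cost is at least $S+W$.

For the routing $\tau$, form $X_0$ by taking $d(P)$ units at one end of each bad trail $P$. Its cost equals $S+W$ on every trail, and $n(X_0)=S(\tau)$. The same construction for a routing that minimizes $S$ gives a spanning set. It contains a base $Y$ with $n(Y)\le\min S$.

In both $X_0$ and $Y$, let a single unit at a leaf always be the first. Then no leaf has units in both $X_0-Y$ and $Y-X_0$.

Suppose that Theorem 3 fails for some $\varepsilon$ and $L$. Take a counterexample with $m_i$ edges for each $s=i$, and fix a nonprincipal ultrafilter on the indices. From now on a *set* is a sequence of sets of units, one in each counterexample. Its size $\|X\|$ and its rank are the limits, along the ultrafilter, of the usual quantities divided by $m_i$. Sets of size zero are called *null* and are disregarded. "Bounded" means bounded independently of $i$.

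A set is independent if its rank equals its size. It is a base if it also has full rank. Up to null sets, these are sequences of ordinary independent sets and bases, so extension, exchange, and duality apply as usual.

The set $X_0$ is a base. Otherwise $W(\tau)-\min W$ is a positive fraction of $m$, and Lemma 4 gives a bounded set of trails on which $W$ can be decreased. By Lemma 5 for their union, a unit of $X_0$ can be discarded after rerouting them. This decreases $S+W$, contrary to the choice of the counterexamples.

Let $o(X)$ be the normalized number of leaves with exactly one unit in $X$. Twice the normalized value of $n(X)$ equals $\|X\|+o(X)$. Therefore
$$o(X_0)\ge o(Y)+2\varepsilon. \tag{2}$$

We consider only bases $X$ with $X_0\cap Y\subseteq X\subseteq X_0\cup Y$. Put
$$C_1(X)=\{u\in X-Y:\ \text{the partner of }u\text{ is not in }X\},$$
$$C_2(X)=\{u\in Y-X:\ \text{the partner of }u\text{ is in }X\}.$$
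An *exchange* replaces $X$ by a base $X-D+I$, where $D\subseteq X-Y$ and $I\subseteq Y-X$. It is of the *first kind* if $D\subseteq C_1(X)$, and of the *second kind* if $I\subseteq C_2(X)$. A *part* of it is an exchange with $D'\subseteq D$ and $I'\subseteq I$.

Every subset of $I$ is the inserted set of some part, and every subset of $D$ is the deleted set of some part. A unit of $C_1(X)$ or $C_2(X)$ keeps that status until it is exchanged. Passing to the dual matroid and to complements preserves $o$ and interchanges the two kinds.

A family $\mathcal X$ of bases is *stable* if:

a) $o(X)=o(X_0)$ for all $X\in\mathcal X$;

b) every nonnull exchange of either kind from a member of $\mathcal X$ has a nonnull part leading to a member of $\mathcal X$.

We first show that local operations give a stable family. In b) they may accomplish only a very small part of the exchange. We then show that stability allows whole exchanges as well.

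4\) *There is a stable family containing $X_0$.*

Start with $(\tau,X_0)$. Allow operations that reroute a bounded number of trails and change $X$ at their leaves, keeping $W_X=0$ and not increasing the cost. Let $\mathcal X$ consist of the bases under consideration that can be reached in a bounded number of rounds. By the argument of 3), none of these operations decreases the cost for large $i$. Since bases have equal size, a) follows.

To prove b), let $X\in\mathcal X$ be reached with a routing $\pi$. The trails of $\pi$ have bounded length. Consider an exchange of either kind to $J=X-D+I$, with $\|D\|=\gamma>0$. Call an operation *elementary* if it keeps $W_X=0$ and replaces $X$ by $X-u$ or $X-u+u'$, where $u\in D$ and $u'\in I$. For either kind of exchange, such an operation does not increase the cost.

For a union $Z$ of trails, let $\nu_Z$ be its function $\nu$, and let $D_Z$ be the set of its units in $D$. We claim that
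$$\nu_Z(J)<|D_Z|\quad\Longrightarrow\quad Z\text{ admits an elementary operation.} \tag{3}$$
Indeed, $X$ spans the matroid of $Z$, and deleting $D_Z$ from $X\cup I$ lowers the rank by less than $|D_Z|$. Thus some $u\in D_Z$ is not a coloop of $X\cup I$. Either $X-u$ is spanning, or one unit of $I$ makes it so.

Take $b$ from Lemma 4 for $\gamma/2$ and the bound on the lengths in $\pi$. Choose a maximal collection of disjoint elementary operations on at most $b$ trails each. If their number is a positive fraction of $m$, performing them proves b).

Otherwise delete their trails, which contain $o(m)$ edges. In the remaining instance $\nu(J)=o(m)$, because only $o(m)$ trails of an optimal routing are affected. By maximality and (3), each remaining trail $P$ has $W_J(P)=|D_P|$. Thus $W_J(\pi)=\gamma m+o(m)$ on the remaining instance. Lemma 4 gives a union $Z$ of at most $b$ trails with $\nu_Z(J)<|D_Z|$. By (3), this contradicts maximality. ∎

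LEMMA 6. *If $\mathcal X$ is stable, then so is the family of all bases obtained from its members by one exchange of the first kind, possibly null. The same holds for the second kind.*

*Proof.* By duality it suffices to treat the first kind. Denote the new family by $\mathcal X'$. Let $X\in\mathcal X$ and $X_1=X-D+I$, with $D\subseteq C_1(X)$. Property b) gives the following.

(α) For every nonnull $I'\subseteq I$, some part of this exchange leads to a member of $\mathcal X$ and inserts a nonnull subset of $I'$ and nothing else. The remaining exchange to $X_1$ is of the first kind.

Deleting a unit of $C_1$ lowers the number of leaves with exactly one unit, and so does inserting a unit of $C_2$. Hence (α) and a) imply:

(β) An exchange of the first kind from $X\in\mathcal X$ inserts only a null subset of $C_2(X)$.

Moreover, $I$ contains only a null set of pairs of partners. Otherwise, apply (α) to one unit from each pair; the remaining exchange then contradicts (β). It follows that $o(X_1)=o(X)-\|D\|+\|I\|=o(X)$. This proves a) for $\mathcal X'$.

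For b), consider a nonnull exchange from $X_1$ to $J=X_1-D_1+I_1$.

Suppose that it is of the first kind. The partner of a unit of $D_1$ cannot belong to $D$, since $D\subseteq C_1(X)$ and $D_1\subseteq X$. Hence $D_1\subseteq C_1(X)$, and $J$ itself belongs to $\mathcal X'$.

Suppose that it is of the second kind. The partners of the units of $I_1$ lie in $(X-D)\cup I$. After replacing $X$ by means of (α), if necessary, and passing to a nonnull part of the exchange to $J$, we may assume that $I_1\subseteq C_2(X)$.

Put $K=X-D$, so that $D_1\subseteq K$. Adding $I_1$ to $K$ does not increase its rank. Otherwise a nonnull subset of $I_1$ would be independent over $K$. Extending its union with $K$ to a base by units of $D$ would contradict (β).

The set $K-D_1+I_1\subseteq J$ is independent, is spanned by $K$, and has the same size as $K$. It therefore has the same span, and $X-D_1+I_1$ is a base. By b) for $\mathcal X$, some nonnull part of this exchange leads to
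$$X_2=X-D_2+I_2\in\mathcal X.$$
For the same reason, $K-D_2+I_2$ has the same span as $K$. Consequently
$$X_1-D_2+I_2=X_2-D+I$$
is a base. Since $D\subseteq C_1(X_2)$, it belongs to $\mathcal X'$. ∎

We can now finish the proof of Theorem 3. Let $X$ belong to a stable family. Every leaf counted by $o(X)$ but not by $o(Y)$ has a unit in $C_1(X)\cup C_2(X)$. By (2) and a), one of these two sets has size at least $\varepsilon$.

Take a part of the exchange from $X$ to $Y$ that deletes exactly $C_1(X)$, or inserts exactly $C_2(X)$, accordingly. It lowers $\|X-Y\|$ by at least $\varepsilon$. By Lemma 6, the new base again belongs to a stable family. Starting from 4), we can repeat this indefinitely, which is impossible because $\|X_0-Y\|\le4$. ∎

**6. The algorithm.** Fix $H$ satisfying (P), and use the geometry of 1). To apply Theorem 3, we must separate short trails from long ones at a cost smaller than the gain from the subsequent operations.

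For a routing, let $a_z$ be the number of passages at $z$ that lie on trails of length at most $L$, and let $b_z$ be the number on longer trails. Put $\kappa_L=\sum_z\min(a_z,b_z)$.

LEMMA 7. *Fix $\delta>0$, a positive integer $L_0$, and a positive nonincreasing function $\beta$. There is a constant $L_{\max}$ with the following property. Any routing without closed trails can be transformed in polynomial time so that, for some $L\in[L_0,L_{\max}]$, we have $\kappa_L\le\delta m$, and $S+W$ has increased by at most $\beta(L)m$.*

*Proof.* Put $t=|T|^2$ and $\eta=\delta/(4t)$. We argue by induction on $k$, for all $L_0$ and $\beta$, under the assumption that at most $k\eta m$ edges lie on trails longer than $L_0$. The case $k=0$ is trivial, and $k=\lceil1/\eta\rceil$ gives the lemma.

For any $L$, put $M=\lceil16Lt/\delta\rceil$. Let $L^*$ be the constant supplied by induction for $k-1$, the function $\beta/2$, and the initial length $M+2L$. Put $g(L)=L+\lceil12/\beta(L^*)\rceil$.

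Among the first $\lceil2/\delta\rceil$ terms of $L_0,g(L_0),g(g(L_0)),\dots$, choose $L$ so that at most $\delta m/2$ edges lie on trails with lengths in $(L,g(L)]$. If $\kappa_L\le\delta m$, we are done.

Otherwise there are at least $\delta m/2$ disjoint pairs of passages at common vertices, each consisting of one passage on a trail of length at most $L$ and one on a trail longer than $g(L)$. Retain at least $\delta m/(2t)$ of these pairs whose short trails all have the same end labels $p,q$.

Orient each trail $Q$ longer than $g(L)$, and mark the edge preceding each retained passage on it. Divide these passages into consecutive groups of $L$, leaving fewer than $L$ at the end. A short trail occurs in at most $L$ pairs. By Hall's theorem, we can choose one pair from every group, over all $Q$, so that the chosen short trails are distinct.

At each chosen pair, join the incoming part of $Q$ to the part of the short trail that leads to $q$. Join the outgoing part of $Q$ to the part that leads to $p$. No closed trail arises. All new trails formed from $Q$, except the first and the last, have end labels $p,q$. Hence $S+W$ increases by at most 6 for each $Q$, and in total by at most $6m/g(L)\le\beta(L^*)m/2$.

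Each piece into which a trail $Q$ is cut contains at most $2L$ marked edges. It is joined to at most $2L$ edges of formerly short trails. At most $m/M$ pieces are longer than $M$. Therefore the number of edges on trails of length at most $M+2L$ exceeds the former number on trails of length at most $L$ by at least
$$\frac{\delta m}{2t}-\frac{4Lm}{M}\ge\eta m.$$
Apply the induction hypothesis. It gives a final length $L'\le L^*$, and the total increase in $S+W$ is at most $\beta(L')m$. ∎

*Proof of Theorem 1.* If $c(E)\ge|E|/\varepsilon$, use linear programming to find an optimal multiflow with at most $|E|$ chains of positive weight, and round the weights down. The loss is at most $\varepsilon c(E)$.

Otherwise replace each edge $e$ by $c(e)$ parallel edges. Attach to each terminal as many leaves as its degree, labeled by that terminal, and discard components without leaves. This gives an instance of polynomial size with $m\le3c(E)$. The largest possible number of good trails in it is $v_{\mathbf Z}$.

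Put $\delta=\varepsilon/15$. Take $s(L)=s(\delta,L)$ from Theorem 3, chosen nondecreasing in $L$, and put $\gamma(L)=\delta/(Ls(L))$. Starting with any routing, repeat the following steps.

(i) Merge the closed trails into open ones, preserving the pairs of ends. Apply Lemma 7 with $L_0=\lceil1/\delta\rceil$ and $\beta=\gamma/2$, obtaining a length $L$.

(ii) By exhaustive search among the trails of length at most $L$, find a maximal collection of disjoint operations, each acting on at most $s(L)$ trails and decreasing $S+W$. If there are at least $\gamma(L)m$ operations, perform them and return to (i). Otherwise stop and output the good trails, shortened to chains.

Each completed iteration strictly decreases the nonnegative integer $S+W\le3m$. Only finitely many values of $L$ occur, so the algorithm is polynomial.

At termination, let $\Gamma$ be the union of the trails of length at most $L$. In an optimal routing, at most $2\kappa_L\le2\delta m$ trails have edges both in and outside $\Gamma$. At most $m/L\le\delta m$ open trails lie wholly outside it, because their ends are ends of the current long trails. Thus $\Gamma$ admits at least $v_{\mathbf Z}-3\delta m$ good trails.

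Delete from $\Gamma$ the trails used by the last collection of operations. They contain at most $\delta m$ edges, so at least $v_{\mathbf Z}-4\delta m$ good trails can still be routed. By maximality, Theorem 3 applies to the remaining instance. The current routing therefore has at least $v_{\mathbf Z}-5\delta m\ge v_{\mathbf Z}-\varepsilon c(E)$ good trails. ∎

**7. Proof of Theorem 2.** We use the following theorem of Petrank [9] on three-dimensional matching with three ground sets of size $q$. There are constants $\alpha>0$ and $B$ such that, even if every element lies in at most $B$ triples, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\alpha)q$. We may assume that every element lies in some triple. Let $N\le Bq$ be the number of triples.

Choose terminals as in (1), and a neighbor $u'$ of $u$ in $H$. The adjacencies show that these six terminals are distinct. Put
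$$(s_1,t_1)=(u,u'),\qquad(s_2,t_2)=(u_1,w),\qquad(s_3,t_3)=(x,y).$$
Then $s_it_i\in U$, no two of the $s_i$ are adjacent, and $s_it_j\notin U$ for $j>i$.

Construct a network with unit capacities and a vertex for every triple and every element. Join each triple to its three elements and to $s_1,s_2,s_3$. If an element of the $i$th ground set lies in $a$ triples, join it to $t_i$ by one edge and to $t_{i+1}$ by $a-1$ edges, with indices modulo 3. Leave the other terminals isolated.

The network is intrinsically even, and $c(E)=9N$. Each of the six terminals has degree $N$, so $v_{\mathbf Z}\le3N$.

Call an $s_it_i$-chain a chain of *commodity* $i$. Given a perfect matching, send commodity $i$ from each selected triple through its $i$th element. From each other triple, send commodity $i+1$ through its $i$th element. This gives $3N$ edge-disjoint chains.

Conversely, suppose that there are at least $3N-\Delta$ edge-disjoint chains with ends adjacent in $H$. Every chain has an end among the $t_i$, so at most $\Delta$ have both ends there. Thus at least $N-2\Delta$ chains start at each $s_i$. The nonadjacencies then imply that commodities 1, 2, 3 have at least $N-2\Delta$, $N-4\Delta$, $N-8\Delta$ chains, respectively.

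Each of these chains has length at least three, and there are only $9N$ edges. Hence at least $3N-56\Delta$ of them have length exactly three. Call a triple or an element *clean* if all its edges lie on these chains. At most $168\Delta$ edges are uncovered, so at most $336\Delta$ triples and elements are not clean.

A clean triple sends one chain of each commodity, and its $i$th element can receive only commodity $i$ or $i+1$. So it sends either commodity $i$ to its $i$th element for every $i$, or commodity $i+1$ for every $i$. The clean triples of the first sort form a matching, because an element of the $i$th set has only one edge to $t_i$.

Each clean element of the first set receives commodity 1 from some triple, and distinct elements receive it from distinct triples. The matching therefore has size at least $q-336\Delta$. Taking $\Delta=\varepsilon c(E)\le9\varepsilon Bq$, with $3024B\varepsilon<\alpha$, proves the theorem. ∎
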